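# Batch Mode Selection Loses Only a Logarithm: The Min-Max Framework with Monotone Kernel Regularizers

Claude

*Autonomous unpublished manuscript*

The min-max framework for support vector machine (SVM) active learning looks for examples that can be fitted cheaply whatever their labels turn out to be. A batch must be chosen before any of its labels is seen, and we determine how much this costs. Suppose that the classifier is a sum of $N$ kernel components, that the constraint on it is monotone in the component norms, and that its values are bounded by $\Lambda\ge2$. Suppose also that, with $l$ examples already labeled, $T$ more can be selected one at a time so that every outcome is fitted with total hinge loss at most $T/50$. We prove that a single batch of at least $cT/\log(N\Lambda)-l-1$ examples can be fitted under every labeling with no larger loss bound, once the component norms are enlarged by an absolute constant. The pool may be infinite, and the regularizer need not be convex. The logarithm is optimal in both $N$ and $\Lambda$, and without monotonicity the gap can be polynomial in $N$. Consequently, for every such class, the sequential and ordinary fat-shattering dimensions agree up to a logarithmic factor and a constant change of scale. The proof rests on a sparse approximation theorem in which the number of terms is governed by a shattering dimension.

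Categories and Subject Descriptors: I.2.6 [**Artificial Intelligence**]: Learning; H.3.3 [**Information Storage and Retrieval**]: Information Search and Retrieval

General Terms: Theory

Additional Key Words and Phrases: batch mode active learning, adaptivity gap, multiple kernel learning, Littlestone dimension, relevance feedback

## 1. INTRODUCTION

In relevance feedback, a user judges several images in each round. Hoi et al. [2009] proposed to choose these images by a min-max criterion: minimize, over batches, the largest value that the optimal SVM objective takes over the labelings of the batch. A small value means that every labeling remains plausible, so that no judgment can be inferred from the others. They left open how the criterion relates to the performance of the learned classifier.

Two questions arise. First, a sequential learner can adapt each selection to earlier answers. How many more examples can it select at the same objective value? We call this the "*adaptivity problem*". Second, does the min-max value measure how hard it is to learn on the given pool? We call this the "*capacity problem*".

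Both questions concern one of the basic separations in learning theory. With a hard margin, the largest affordable batch is the Vapnik–Chervonenkis (VC) dimension of the margin classifiers on the pool. The longest affordable sequential selection is their Littlestone dimension, which is the optimal number of mistakes in online learning. For general classes, even convex ones, the first can be bounded while the second is infinite.

We show that a simple structural property limits this separation to a logarithm. Call a class of sums of $N$ kernel components **monotone** if membership is preserved when each component is replaced by one of no larger norm. Examples include the SVM with any kernel, multiple kernel learning, and any penalty that increases with the magnitudes of $N$ coefficients. For a monotone class $\mathcal F$ bounded by $\Lambda\ge2$, the hard-margin case of our result is

$$
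\text{sequential size for }\mathcal F\;\le\;C\,\big(\text{batch size for }C\mathcal F+l+1\big)\log(N\Lambda).
$$

Here $C$ is absolute and $l$ is the number of examples already labeled. Neither the size of the pool nor the dimensions of the kernels appear. The result concerns the existence of batches, and we do not give an efficient algorithm for finding them.

Section 2 discusses earlier work. Section 3 states the results. Section 4 examines their sharpness, and Section 5 concludes. The main proofs are in the appendices.

## 2. RELATED WORK

Worst-case label criteria for SVM active learning go back to Tong and Koller [2000]. The batch formulation studied here is Eq. (9) of Hoi et al. [2009]. Related criteria appear in [Huang et al. 2010; Karzand and Nowak 2020]. Chen and Krause [2013] analyze batch selection through adaptive submodularity, for a different objective.

The sequential dimensions are due to Littlestone [1988] and Rakhlin et al. [2015]. The closest comparisons with their batch counterparts are of two kinds.

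The first kind depends on the size of the domain. On a pool of $n$ points, the disambiguation theorem of Alon et al. [2021] bounds the hard-margin adaptivity gap by $O(\log^2 n)$ for any class. Block et al. [2022, Lemma 21] give a comparison of fat-shattering dimensions that is also polylogarithmic in $n$. These results need no monotonicity, but they say nothing about infinite pools, and they lose a power of $N$ on pools such as $\{\pm1\}^N$.

The second kind depends on martingale inequalities. Foster et al. [2017] bound online regret by the empirical Rademacher complexity, with a factor governed by the unconditional martingale difference (UMD) constant of the norm. Such bounds do not compare the dimensions. Moreover, monotone norms can have UMD constants polynomial in $N$, as the nested $\ell_p(\ell_q)$ norms do [Qiu 2012]. Our bound is logarithmic for these norms too. To our knowledge, no comparison independent of the pool size was known for all monotone norms.

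The ordinary shattering dimension of linear classes was studied by Mendelson and Schechtman [2004] and Sabato et al. [2013].

Our proof uses several known ideas:

- Lewis weights [Lewis 1978; Cohen and Peng 2015], and the volume estimate for zonotopes of Ball [1991];
- an averaging argument in the style of Rogers and Shephard [1958];
- the entropy theorem of Mendelson and Vershynin [2003];
- iterated rounding with variance control [Beck and Fiala 1981; Bansal 2019];
- random projection of kernel features [Johnson and Lindenstrauss 1984; Balcan et al. 2006].

## 3. BATCH AND SEQUENTIAL MIN-MAX SELECTION

We first define the two selection problems. We then compare them, derive consequences for learning, and state the approximation theorem behind the comparison.

### 3.1 Preliminaries

Let $\mathcal L$ be a set of $l$ labeled examples and $\mathcal U$ an arbitrary pool. Let $\mathcal X$ consist of $\mathcal U$ and the points of $\mathcal L$. Let $K_1,\dots,K_N$ be kernels on $\mathcal X$, with reproducing kernel Hilbert spaces $\mathcal H_1,\dots,\mathcal H_N$. The kernels may depend on the unlabeled data, as the semi-supervised kernel of Hoi et al. [2009] does.

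A *classifier* is a tuple $f=(f_1,\dots,f_N)$ with $f_j\in\mathcal H_j$, evaluated as $f(x)=\sum_jf_j(x)$. A class $\mathcal F$ is *monotone* if

$$
f\in\mathcal F\ \text{ and }\ \|h_j\|\le\|f_j\|\text{ for all }j\quad\Longrightarrow\quad h\in\mathcal F .
$$

Thus every sublevel set of $\omega(\|f_1\|,\dots,\|f_N\|)$ is monotone when $\omega$ is nondecreasing in each argument. With rank-one kernels, this includes the lasso, the elastic net, nested mixed norms and sparsity constraints. We write $\kappa\mathcal F=\{\kappa f:f\in\mathcal F\}$ and

$$
\Lambda(\mathcal F)=\max\Big\{2,\ \sup_{f\in\mathcal F,\;x\in\mathcal X}|f(x)|\Big\},
$$

which we assume finite. The hinge loss is $\ell(z)=\max(0,1-z)$. Logarithms are natural unless a base is shown.

A labeled sample is *$(\mathcal F,a)$-feasible* if some $f\in\mathcal F$ has total hinge loss at most $a$ on it. The case $a=0$ is the hard margin. A *tree* of depth $T$ specifies, for each $\varepsilon\in\{\pm1\}^T$, a path $x_1,\dots,x_T\in\mathcal U$ in which $x_t$ depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$. Assuming that $\mathcal L$ is feasible, define:

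1. $b(\mathcal F,a)$, the supremum of the sizes of batches $\mathcal S\subseteq\mathcal U$ such that $\mathcal L\cup(\mathcal S,\mathbf y)$ is feasible for every labeling $\mathbf y$;
2. $s(\mathcal F,a)$, the supremum of the depths of trees such that $\mathcal L\cup\{(x_t,\varepsilon_t)\}_{t\le T}$ is feasible for every $\varepsilon$.

### 3.2 The Adaptivity Gap

**THEOREM 1.** *There is an absolute constant $C\ge1$ with the following property. For every monotone class $\mathcal F$ with $\Lambda=\Lambda(\mathcal F)<\infty$, every pool, every $a\ge0$, and every $(\mathcal F,a)$-feasible set of $l$ labeled examples,*

$$
b(\mathcal F,a)\;\le\;s(\mathcal F,a)\;\le\;50a+C\,\big(b(C\mathcal F,a)+l+1\big)\log(N\Lambda).
$$

To express this in terms of the SVM objective, let $\omega$ be nonnegative, nondecreasing in each argument and positively homogeneous of degree one. For $\lambda>0$, put

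$$
g(f,\mathcal M)=\frac\lambda2\,\omega(\|f_1\|,\dots,\|f_N\|)^2+\sum_{(x,y)\in\mathcal M}\ell(yf(x)).
$$

The batch and sequential values are

$$
\mathrm{Bat}_k=\inf_{|\mathcal S|=k}\ \max_{\mathbf y}\ \inf_f\ g(f,\mathcal L\cup(\mathcal S,\mathbf y)),
$$

$$
\mathrm{Seq}_T=\inf_{x_1}\max_{y_1}\cdots\inf_{x_T}\max_{y_T}\ \inf_f\ g(f,\mathcal L\cup\{(x_t,y_t)\}_{t\le T}).
$$

For $N=1$ and $\omega(r)=r$, the first is the criterion of Hoi et al. [2009]. We use it as it stands, without exchanging the inner maximum and minimum.

**COROLLARY 2.** *Suppose that $\mathrm{Seq}_T<v$ and $T\ge50v$. Suppose also that the class on which $\omega\le\sqrt{2v/\lambda}$ has finite $\Lambda$. Then $\mathrm{Bat}_k\le C^2v$ whenever*

$$
1\le k\le \frac{T}{C\log(N\Lambda)}-l-1 .
$$

Both statements follow from a more precise one, which locates the batch on a single path of the tree and allows thresholds.

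**THEOREM 3.** *There is an absolute constant $C\ge1$ with the following property. Let $\mathcal F$ be monotone with $\Lambda=\Lambda(\mathcal F)<\infty$. Consider a tree of depth $T\ge1$ and real thresholds $\theta_t$ that depend only on $\varepsilon_1,\dots,\varepsilon_{t-1}$. Suppose that for every $\varepsilon$ there is $f^\varepsilon\in\mathcal F$ with*

$$
\sum_{t=1}^T\ell\big(\varepsilon_t(f^\varepsilon(x_t)-\theta_t)\big)\le T/50. \tag{1}
$$

*Then there are a path $\varepsilon$ and a set $J\subseteq\{1,\dots,T\}$ with*

$$
T\le C(|J|+l+1)\log(N\Lambda)
$$

*such that, for every $\mathbf y\in\{\pm1\}^J$, some classifier $f'$ satisfies:*

1. *$\|f'_j\|\le C\|f^\varepsilon_j\|$ for all $j$;*
2. *$f'=f^\varepsilon$ on the points of $\mathcal L$;*
3. *$y_t(f'(x_t)-\theta_t)\ge1$ for all $t\in J$.*

Appendix A derives Theorem 1 and the corollaries from Theorem 3, which is proved in Appendix B.

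### 3.3 Consequences for Learning

Consider *corrective feedback*. The user holds an unknown $f\in\mathcal F$ that fits $\mathcal L$ with margin one. In each round, the system proposes labels for the whole pool. The user corrects one wrongly labeled example with $|f(x)|\ge1$, as long as such an example exists.

**COROLLARY 4.** *Let $\mathcal F$ be monotone with finite $\Lambda$. The optimal worst-case number of corrections for a deterministic system lies between $b(\mathcal F,0)$ and $C(b(C\mathcal F,0)+l+1)\log(N\Lambda)$.*

In this sense, the batch criterion measures how much feedback the pool requires.

Next, let $\mathrm{fat}_\gamma(\mathcal F)$ be the largest number of pool points $x_t$, with thresholds $\theta_t$, for which every sign pattern $\mathbf y$ is realized as $y_t(f(x_t)-\theta_t)\ge\gamma$ by some $f\in\mathcal F$. Let $\mathrm{sfat}_\gamma(\mathcal F)$ be the same quantity for trees of points and thresholds.

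**COROLLARY 5.** *For every monotone class with finite $\Lambda$, every pool and every $\gamma>0$,*

$$
\mathrm{fat}_\gamma(\mathcal F)\le\mathrm{sfat}_\gamma(\mathcal F)\le C\big(\mathrm{fat}_{\gamma/C}(\mathcal F)+1\big)\log\!\big(N\Lambda(\gamma^{-1}\mathcal F)\big).
$$

**Remark I** These two dimensions govern statistical and online learning, respectively; see [Rakhlin et al. 2015] for the sequential theory. By Corollary 5, a bounded monotone class with finite $N$ has the same polynomial growth exponent for both as $\gamma\to0$, on every domain.

### 3.4 Sparse Approximation from Limited Shattering

A monotone class contains, along with $f$, every classifier obtained by shrinking or reversing its components. Either these modifications shatter many points, or $f$ has a short approximate description. The next theorem makes this alternative precise.

**THEOREM 6.** *There are absolute constants $C_1,C_2$ with the following property. Let $A$ be a real matrix with $n$ columns. Let its rows be indexed by disjoint finite sets $I_0$ and $I_1\neq\emptyset$, with $|I_0|=l$. Call $J\subseteq I_1$ free if, for every $\mathbf y\in\{\pm1\}^J$, some $\zeta\in[-C_1,C_1]^n$ satisfies*

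$$
(A\zeta)_i=0\quad(i\in I_0),\qquad (A\zeta)_i=y_i\quad(i\in J).
$$

*If every free set has size at most $v$, then there is $w\in[0,2n^2]^n$ with at most $C_2(v+l+1)$ nonzero entries such that*

$$
\frac1{|I_1|}\sum_{i\in I_1}\big|(Aw-A\mathbf 1)_i\big|\le\frac1{100}.
$$

The proof is in Appendix C.

**Remark II** Carathéodory's theorem gives a sparse representation whose size is the rank of $A$. Maurey's method [Pisier 1981] gives one whose size depends on the norms of the columns. In Theorem 6 the size depends only on shattering and on $l$, with no logarithmic loss.

**Remark III** Theorem 3 follows by counting. If no path contains a large free set, then every $f^\varepsilon$ has a sparse approximation, described by $O(\log(N\Lambda))$ bits per term. This approximation predicts nine tenths of the signs on its path. There are $2^T$ paths, so the descriptions cannot all be short.

## 4. SHARPNESS

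### 4.1 Overview

Four examples test the ingredients of Theorem 1. All have $a=0$, and only Example III has labeled data. Each allows an arbitrary fixed enlargement $\kappa\ge1$ of the class used for the batch.

### 4.2 Example I: Varied Margin

Take the linear kernel on $\mathbb R^{2r}$, so that $N=1$. The pool consists of $r$ unit circles in orthogonal planes, and $\mathcal F$ is the ball of radius $\Lambda=2^d\sqrt r$, where $d\ge1$. Linearly dependent points cannot be shattered, so $b(\kappa\mathcal F,0)\le2r$.

On each circle, consider the functions $\beta\mapsto2^d\sin(\alpha-\beta)$, with $\alpha=(i+\frac12)\pi2^{-d}$ and $0\le i<2^d$. Binary search for $\alpha$, at angles $\beta$ that are multiples of $\pi2^{-d}$, has depth $d$ and margin at least one. Searching the circles in turn gives $s(\mathcal F,0)\ge rd$. When $4^d\ge r$, this is at least $\frac14b(\kappa\mathcal F,0)\log_2\Lambda$. Thus the factor $\log\Lambda$ is necessary.

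### 4.3 Example II: Varied Number of Kernels

The pool consists of $r$ copies of $\{1,\dots,2^d-1\}$. On each copy, use the $2^d$ features $\mathrm{sign}(x-\theta)$ with $\theta\in\{\frac12,\frac32,\dots,2^d-\frac12\}$, extended by zero to the other copies. Let $\mathcal F$ require the coefficients on each copy to have $\ell_1$ norm at most one. This class is monotone, with $N=r2^d$ and $\Lambda=2$.

Binary search gives $s(\mathcal F,0)\ge rd$. A member of $\kappa\mathcal F$ has total variation at most $2\kappa$ on each copy, so it fits alternating labels on at most $\kappa+1$ points there. Hence $b(\kappa\mathcal F,0)\le(\kappa+1)r$. For $2^d\ge r$, the ratio is at least $\log_2N/(2\kappa+2)$. Thus the factor $\log N$ is necessary.

### 4.4 Example III: Varied Label Size

Take the linear kernel on $\mathbb R^{r+1}$, and label the $l=2r$ points $e_0\pm e_i$ positive. For each sign string $\sigma$ of length $1\le t\le r$, the pool contains

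$$
x_\sigma=\tfrac12e_0-\sum_{i\le t}(e_0-\sigma_ie_i).
$$

Any feasible weight vector $w$ has $w_0\pm w_i\ge1$. If $\sigma$ is a prefix of $\sigma'$, then $\langle w,x_{\sigma'}\rangle\le\langle w,x_\sigma\rangle$. If the strings disagree somewhere, then $\langle w,x_\sigma+x_{\sigma'}\rangle\le-w_0<0$. So no pair is shattered, whatever the norm bound.

Now put $M=2r+2$, and let $\mathcal F$ be the ball of radius $M\sqrt{r+1}$. Select $x_{(\varepsilon_1,\dots,\varepsilon_{t-1},+1)}$ at step $t$. The vector $Me_0+(M-1)\sum_i\varepsilon_ie_i$ fits $\mathcal L$ and the whole path with margin one. Thus $s(\mathcal F,0)\ge l/2$, while $b(\kappa\mathcal F,0)\le1$ and $\Lambda$ is polynomial in $l$. The dependence on $l$ is therefore necessary up to the logarithmic factor.

### 4.5 Example IV: A Norm That Is Not Monotone

Let $T\ge4\kappa$. Give each internal node $u$ of a binary tree of depth $T$ an orthonormal vector $e_u$, and put $w_\varepsilon=\sum_t\varepsilon_te_{u_t(\varepsilon)}$. The Johnson–Lindenstrauss lemma gives a linear map $G$ into dimension $N=O(T^4)$ that preserves every $\langle w_\varepsilon,e_u\rangle$ to within $1/T$. Take the pool $\{Ge_u\}$, and let $\mathcal F$ be the convex hull of the vectors $\pm2Gw_\varepsilon$. Then $\Lambda\le3$ and $s(\mathcal F,0)\ge T$.

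Suppose that $\kappa\mathcal F$ shatters $m\ge1$ nodes. The $w_\varepsilon$ have at most $2m+1$ restrictions to these nodes, because a restriction is determined by the last such node on the path and the sign taken there. Averaging over random labels and using the standard bound on a maximum of Rademacher sums gives

$$
m\le2\kappa\Big(\sqrt{2m\log(4m+2)}+m/T\Big).
$$

Hence $m=O(\kappa^2\log(2\kappa))$. For symmetric convex classes, the gap can therefore be of order $N^{1/4}$.

## 5. CONCLUSIONS

For bounded monotone kernel classes, batch min-max selection matches sequential selection up to a factor $\log(N\Lambda)$. The comparison allows a constant enlargement of the class, and has additive terms for the labeled examples and the loss budget. It holds on every pool and gives a corresponding comparison of the online and statistical dimensions.

Three limitations remain. First, we compare min-max values and numbers of corrections. We do not show that a min-max batch lowers the test error as much as sequential querying does. Second, the proof does not find the batch efficiently, and its constants are large. Third, we do not know whether the term $l\log(N\Lambda)$ can be reduced to $O(l)$.

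## Appendix A: Proofs of Theorem 1 and Corollaries 2, 4 and 5

PROOF OF THEOREM 1. A batch is a tree that ignores the answers, which gives the first inequality.

For the second, take a feasible tree of depth $T>50a$. Its classifiers satisfy (1) with $\theta_t=0$, so Theorem 3 applies. Each resulting $f'$ belongs to $C\mathcal F$ by monotonicity. It has loss at most $a$ on $\mathcal L$ and zero loss on the points indexed by $J$. These points are distinct, since all their labelings are realized. Hence $|J|\le b(C\mathcal F,a)$. □

PROOF OF COROLLARY 2. There is a tree for which every path has a classifier $f^\varepsilon$ of objective value below $v$. These classifiers lie in the stated monotone class and satisfy (1) with $\theta_t=0$. Apply Theorem 3 and keep $k$ of the points indexed by $J$. Passing from $f^\varepsilon$ to $f'$ multiplies the regularization term by at most $C^2$. It leaves the loss on $\mathcal L$ unchanged and gives zero loss on the batch. □

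PROOF OF COROLLARY 4. By the argument of Littlestone [1988], the optimal number is $s(\mathcal F,0)$. We recall it. The user can force that many corrections by walking down a feasible tree and contradicting each proposal.

Conversely, for each $x$, at least one label makes the current sample infeasible or lowers its maximal tree depth. Otherwise a deeper tree would exist. The system proposes the opposite label, so every correction lowers the depth. Theorem 1 completes the proof. □

PROOF OF COROLLARY 5. The first inequality is immediate. For the second, apply Theorem 3 to $\gamma^{-1}\mathcal F$ with $\mathcal L=\emptyset$. The classifiers $\gamma f'/C$ belong to $\mathcal F$ and shatter $|J|$ points at scale $\gamma/C$. □

## Appendix B: Proof of Theorem 3

PROOF. If $l\ge T$, take $J=\emptyset$. We therefore assume $l<T$.

*Step 1: normalization.* Put $\phi_j(x)=K_j(x,\cdot)$. For $f\in\mathcal F$, monotonicity allows us to replace $f_j$ by any vector of the same norm and all other components by zero. Thus $\|f_j\|\,\|\phi_j(x)\|\le\Lambda$ for every $x$.

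Discard any block that contributes the zero function for all $f\in\mathcal F$. Rescale the remaining kernels so that $\sup_x\|\phi_j(x)\|=1$. Then $\|f_j\|\le\Lambda$ throughout $\mathcal F$, and the conclusion is unaffected.

Let $\varepsilon$ be uniformly random. We have $\ell(z)\ge1-z$ and $\mathbb E\,\varepsilon_t\theta_t=0$, so (1) gives

$$
0.98\,T\le\mathbb E\sum_t\varepsilon_tf^\varepsilon(x_t)\le\Lambda\sum_j\mathbb E\Big\|\sum_t\varepsilon_t\phi_j(x_t)\Big\|\le N\Lambda\sqrt T .
$$

Hence $T\le2N^2\Lambda^2$.

*Step 2: reduction to scalar features.* Let $E_{\varepsilon,j}$ be the span of $f_j^\varepsilon$ and the vectors $\phi_j(x)$, where $x$ lies on the path $\varepsilon$ or in $\mathcal L$. There are at most $N2^T$ such subspaces, each of dimension at most $2T$.

Let $G_j$ be a Gaussian map from $\sum_\varepsilon E_{\varepsilon,j}$ to $\mathbb R^D$, with entries of variance $1/D$. On a fixed subspace of dimension $d\le D$, its singular values lie within $(\sqrt d+u)/\sqrt D$ of one, with probability at least $1-2e^{-u^2/2}$ [Davidson and Szarek 2001].

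Set $\eta=1/(100N\Lambda)$. By a union bound, for some $D=O((T+\log N)/\eta^2)$ we can fix the maps so that

$$
|\langle G_jp,G_jp'\rangle-\langle p,p'\rangle|\le\eta\,\|p\|\,\|p'\|\qquad(p,p'\in E_{\varepsilon,j}) \tag{2}
$$

for all $\varepsilon$ and $j$. By Step 1, $n=ND$ is bounded by an absolute power of $N\Lambda$.

Concatenate the vectors $G_j\phi_j(x)$ into $\psi(x)\in\mathbb R^n$, and the vectors $G_jf_j^\varepsilon$ into $z^\varepsilon\in\mathbb R^n$. Their entries are bounded by $2$ and $2\Lambda$, respectively. Along the path $\varepsilon$, (2) gives

$$
|\langle z^\varepsilon,\psi(x_t)\rangle-f^\varepsilon(x_t)|\le1/100. \tag{3}
$$

*Step 3: free sets give batches.* Fix $\varepsilon$ and put $m_t=\max\{1,|f^\varepsilon(x_t)-\theta_t|\}$. Write $\circ$ for the entrywise product. Form a matrix $A^\varepsilon$ whose rows in $I_0$ are $z^\varepsilon\circ\psi(x)$, for $x$ in $\mathcal L$, and whose rows in $I_1=\{1,\dots,T\}$ are $z^\varepsilon\circ\psi(x_t)/m_t$.

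Let $J$ be free for $A^\varepsilon$, and let $\zeta=(\zeta_1,\dots,\zeta_N)$, split into blocks of length $D$, realize $\mathbf y$. Define $h_j$ as the orthogonal projection onto $E_{\varepsilon,j}$ of

$$
G_j^\top(\zeta_j\circ G_jf^\varepsilon_j).
$$

By (2), $\|h_j\|\le2C_1\|f_j^\varepsilon\|$. On the path and on $\mathcal L$, we have exactly $h(x)=\langle\zeta\circ z^\varepsilon,\psi(x)\rangle$. Thus $h$ vanishes on $\mathcal L$, and $h(x_t)=y_tm_t$ for $t\in J$.

The classifier $f'=f^\varepsilon+2h$ has the three required properties, with norm factor $1+4C_1$. Indeed, $y_t(f'(x_t)-\theta_t)\ge2m_t-m_t\ge1$.

*Step 4: counting.* Let $v$ be the largest size of a free set over all paths, and put $k=\lceil C_2(v+l+1)\rceil$. It remains to show that $T=O(k\log(N\Lambda))$.

Apply Theorem 6 to $A^\varepsilon$, obtaining $w$. Round the entries of $w\circ z^\varepsilon$ to the nearest multiples of $1/(100n)$, and call the result $\beta^\varepsilon$. It has at most $k$ nonzero entries, each of magnitude at most $4n^2\Lambda$ up to rounding. The number of possible such vectors is $(N\Lambda)^{O(k)}$.

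Rounding changes each prediction by at most $1/100$. Together with (3), Theorem 6 and $m_t\ge1$, this gives

$$
\frac1T\sum_t\frac{|\langle\beta^\varepsilon,\psi(x_t)\rangle-f^\varepsilon(x_t)|}{m_t}\le\frac3{100}.
$$

At most $0.06T$ summands are at least $1/2$. By (1), at most $0.04T$ indices have $\varepsilon_t(f^\varepsilon(x_t)-\theta_t)<1/2$. At every other index, $\varepsilon_t(f^\varepsilon(x_t)-\theta_t)\ge m_t/2$, and therefore

$$
\varepsilon_t=\mathrm{sign}\big(\langle\beta^\varepsilon,\psi(x_t)\rangle-\theta_t\big). \tag{4}
$$

Thus (4) fails at no more than $T/10$ indices, with the convention $\mathrm{sign}(0)=1$.

The vector $\beta^\varepsilon$ and the set of failures determine $\varepsilon$ one sign at a time, since $x_t$ and $\theta_t$ depend only on earlier signs. There are at most $2^{T/2}$ subsets of size at most $T/10$. Hence $2^T\le2^{T/2}(N\Lambda)^{O(k)}$, as required. □

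## Appendix C: Proof of Theorem 6

We use the following result of Mendelson and Vershynin [2003, Theorem 1].

**THEOREM 7.** *There are absolute constants $K,c>0$ with the following property. Let $\mathcal A$ be a class of functions bounded by one, let $\mu$ be a probability measure, and let $0<t<1$. Then $\mathcal A$ can be covered by at most $(2/t)^{Kd}$ balls of radius $t$ in $L_2(\mu)$. Here $d$ is the largest size of a set $J$ admitting levels $(h_i)_{i\in J}$ such that, for every $J'\subseteq J$, some member of $\mathcal A$ is at most $h_i$ on $J'$ and at least $h_i+ct$ on $J\setminus J'$.*

Put $\tilde A=800A$, with rows $\tilde a_i$, and put $\gamma=n^{-2}$. For a set $\sigma$ of linearly independent rows and $p\in(0,\infty)^n$, define

$$
\Gamma_\sigma(p)=\tilde A_\sigma\,\mathrm{diag}(p)^{-1}\tilde A_\sigma^\top,\qquad
\Phi_\sigma(p)=\log\det\Gamma_\sigma(p)+\sum_j(p_j-\gamma\log p_j),
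$$

$$
\Psi(\sigma)=\inf_p\Phi_\sigma(p),\qquad V(\sigma)=\sum_{|B|=|\sigma|}|\det\tilde A_{\sigma,B}|.
$$

The last sum is over sets $B$ of columns, and empty determinants equal one. We use the standard formula that the zonotope $\tilde A_\sigma[-1,1]^n$ has volume $2^{|\sigma|}V(\sigma)$.

**LEMMA 8.** *The infimum $\Psi(\sigma)$ is attained at a point $p$ with $\gamma\le p_j\le2$ and $\sum_jp_j\le|\sigma|+1$. For every $p'\in(0,\infty)^n$,*

$$
\Phi_\sigma(p')\ge\Psi(\sigma)+\sum_j\Big(p'_j-p_j-p_j\log\frac{p'_j}{p_j}\Big). \tag{5}
$$

*Moreover,*

$$
\Psi(\sigma)-|\sigma|-2\le2\log V(\sigma)\le\Psi(\sigma)+1. \tag{6}
$$

PROOF. Write $p_B=\prod_{j\in B}p_j$. The Cauchy–Binet formula gives

$$
\det\Gamma_\sigma(p)=\sum_B(\det\tilde A_{\sigma,B})^2/p_B. \tag{7}
$$

Keeping one nonzero term shows that $\Phi_\sigma$ tends to infinity as $\|\log p\|\to\infty$. So a minimizer $p$ exists.

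Let $c_j$ be the columns of $\tilde A_\sigma$, and write $\Gamma=\Gamma_\sigma(p)$. Stationarity gives

$$
p_j=\pi_j+\gamma,\qquad \pi_j=c_j^\top\Gamma^{-1}c_j/p_j .
$$

The $\pi_j$ are the diagonal entries of an orthogonal projection of rank $|\sigma|$. This proves the bounds on $p$.

By (7), the function $\Phi_\sigma(p)-\sum_jp_j$ is convex in $\log p$. Its gradient in these variables at the minimizer is $-p$. The tangent inequality is (5).

For (6), the Cauchy–Schwarz inequality and (7) give

$$
V(\sigma)^2\le\det\Gamma\cdot\sum_Bp_B\le\det\Gamma\cdot e^{\sum_jp_j}.
$$

Also $\|\Gamma^{-1/2}c_j\|^2=\pi_jp_j\le p_j^2$, so Hadamard's inequality gives $|\det\tilde A_{\sigma,B}|\le p_B\sqrt{\det\Gamma}$. Substituting this into (7) yields $V(\sigma)^2\ge\det\Gamma$. Finally, $|\gamma\sum_j\log p_j|\le1$, because $\gamma\le p_j\le2$. These three estimates prove (6). □

Let $\sigma_0\subseteq I_0$ index a basis of the span of the rows in $I_0$. From now on, fix $\sigma$ that **maximizes** $\Psi$ among the independent sets with $\sigma_0\subseteq\sigma\subseteq\sigma_0\cup I_1$. Put $m=|\sigma|$, and let $p$ minimize $\Phi_\sigma$. Comparison with smaller sets will bound $m$. Comparison with larger sets will show that $\sigma$ explains all the other rows.

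**LEMMA 9.** *For a suitable absolute constant $C_1$, we have $m\le2l+2+6Kv$.*

PROOF. Put $q=m-|\sigma_0|$. The claim is immediate if $q\le l+2$, so assume $q\ge l+3$. Then $m+3\le2q$. By (6) and maximality,

$$
V(\tau)\le e^{(m+3)/2}V(\sigma)\le e^qV(\sigma)\qquad(\sigma_0\subseteq\tau\subseteq\sigma).
$$

In $\mathbb R^\sigma$, let

$$
Z=\tilde A_\sigma[-1,1]^n,\qquad Q=\{0\}^{\sigma_0}\times[-1,1]^{\sigma\setminus\sigma_0}.
$$

The zonotope formula, applied to the columns of $\tilde A_\sigma$ and the unit vectors that generate $Q$, gives

$$
\mathrm{vol}(Z+Q)=2^m\sum_{\sigma_0\subseteq\tau\subseteq\sigma}V(\tau)\le2^qe^q\,\mathrm{vol}(Z).
$$

The function $x\mapsto\mathrm{vol}_q((Z-x)\cap Q)$ is supported on $Z+Q$ and has integral $2^q\mathrm{vol}(Z)$. It is largest at zero. Indeed, $Z\cap Q$ contains the Minkowski average of $(Z-x)\cap Q$ and its reflection, and the Brunn–Minkowski inequality applies. Therefore

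$$
\mathrm{vol}_q(Z\cap Q)\ge e^{-q}.
$$

Regard $Z\cap Q$ as a class of functions on $\sigma\setminus\sigma_0$, bounded by one, and let $\mu$ be uniform. An $L_2(\mu)$ ball of radius $1/30$ has volume at most $(\sqrt{2\pi e}/30)^q\le(2e)^{-q}$. So at least $2^q$ such balls are needed to cover the class. Theorem 7 supplies a set $J\subseteq\sigma\setminus\sigma_0$, shattered with gap $c/30$, such that $q\le6K|J|$.

For $\mathbf y\in\{\pm1\}^J$, take half the difference of the functions realizing $\mathbf y$ and $-\mathbf y$. This gives $z\in Z\cap Q$ with $y_iz_i\ge c/60$ on $J$. The projection of $Z\cap Q$ onto $J$ thus has support function at least $(c/60)\|\cdot\|_1$, and so contains $[-c/60,c/60]^J$.

If $\tilde A\zeta$ vanishes on $\sigma_0$, then it vanishes on all of $I_0$. Hence $J$ is free with $C_1=48000/c$, and $q\le6Kv$. □

**LEMMA 10.** *For each $i\in I_1$, there are vectors $u_i,e_i\in\mathbb R^n$ such that $\tilde a_i-u_i-e_i$ lies in the span of the rows in $\sigma$, and*

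$$
\sum_ju_{ij}^2/p_j\le4,\qquad\sum_j|e_{ij}|\le2 .
$$

PROOF. If $\tilde a_i$ lies in that span, take both vectors to be zero. Otherwise let $p'$ minimize $\Phi_{\sigma\cup\{i\}}$. Among the vectors $r$ for which $\tilde a_i-r$ lies in the span, choose one that minimizes $\rho=\sum_jr_j^2/p'_j$.

Let $\Delta$ be the sum in (5), whose terms are nonnegative. Maximality of $\sigma$, the Gram determinant identity and (5) give

$$
\Psi(\sigma)\ge\Psi(\sigma\cup\{i\})=\Phi_\sigma(p')+\log\rho\ge\Psi(\sigma)+\Delta+\log\rho .
$$

Thus $\rho\le e^{-\Delta}\le1$.

Put $H=\{j:p'_j>4p_j\}$. Since $x-1-\log x\ge x/3$ for $x\ge4$, we have $\sum_{j\in H}p'_j\le3\Delta$. Let $e_i$ be the restriction of $r$ to $H$, and let $u_i=r-e_i$. Then $\sum_ju_{ij}^2/p_j\le4\rho\le4$. By the Cauchy–Schwarz inequality,

$$
\sum_j|e_{ij}|\le\sqrt{3\Delta\rho}\le\sqrt{3\Delta e^{-\Delta}}<2 .\qquad\square
$$

PROOF OF THEOREM 6. Write $\mathrm{avg}_i$ for the average over $I_1$, and put $\bar e_j=\mathrm{avg}_i|e_{ij}|$. For $x\in[0,1]^n$, define $w(x)_j=2x_j/p_j$. The point $x^0=p/2$ lies in the cube and has $w(x^0)=\mathbf 1$.

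Let $P$ be the set of $x\in[0,1]^n$ satisfying the $m+2$ linear equations

$$
\tilde A_\sigma w(x)=\tilde A_\sigma\mathbf 1,\qquad\sum_jx_j=\sum_jx^0_j,\qquad\sum_j\bar e_jw(x)_j=\sum_j\bar e_j .
$$

Define a positive semidefinite matrix $M$ by

$$
(x-x^0)^\top M(x-x^0)=\mathrm{avg}_i\langle u_i,w(x)-\mathbf 1\rangle^2,
$$

so that $M_{jj}=4\,\mathrm{avg}_i\,u_{ij}^2/p_j^2$. Consider

$$
\Theta(x)=(x-x^0)^\top M(x-x^0)+2\sum_jM_{jj}x_j(1-x_j).
$$

By Lemma 10, $\Theta(x^0)\le\sum_jM_{jj}p_j\le16$. Among the minimizers of $\Theta$ on $P$, choose $x$ with the fewest coordinates in $(0,1)$, and let $d$ be their number.

We claim that $d\le2(m+2)$. Restrict $M$ to these coordinates and rescale its nonzero diagonal entries to one; rows with zero diagonal entry vanish. The resulting matrix has trace at most $d$, so at most $d/2$ of its eigenvalues exceed two. Hence

$$
\xi^\top M\xi\le2\sum_jM_{jj}\xi_j^2
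$$

on a subspace of dimension at least $d/2$, supported on these coordinates.

If $d>2(m+2)$, this subspace contains a nonzero direction that preserves all the equations. Along the corresponding segment in $P$, the function $\Theta$ is concave and has an interior minimizer, so it is constant. An endpoint is then a minimizer with fewer fractional coordinates, a contradiction. This proves the claim.

At most $\sum_jx_j\le(m+1)/2$ coordinates of $x$ equal one. Therefore $w=w(x)$ has at most $3m+5$ nonzero entries, which is $O(v+l+1)$ by Lemma 9. Also $0\le w_j\le2/\gamma=2n^2$.

Finally, $w-\mathbf 1$ is orthogonal to the rows in $\sigma$. Lemma 10, the bound $\Theta(x)\le16$ and the last equation defining $P$ give

$$
\mathrm{avg}_i|\langle\tilde a_i,w-\mathbf 1\rangle|\le\sqrt{\Theta(x)}+\sum_j\bar e_j(w_j+1)\le4+2\sum_j\bar e_j\le8 .
$$

Dividing by $800$ completes the proof. □
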